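\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A short proof of the weak convergence of the generalized maximum likelihood estimator when the parameters are fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_i\sim f(y\mid\theta_i)$, $i=1,\dots,n$, be independent, where $\theta_1,\dots,\theta_n$ are fixed unknown points of a compact set and may change with $n$. Greenshtein and Ritov (2022) showed that the difference between the Generalized Maximum Likelihood Estimator (GMLE) of the mixing distribution and the empirical distribution of the parameters converges weakly to zero, almost surely.

We prove this theorem by applying Markov's inequality to a product of bounded likelihood ratios. No law of large numbers, truncation or resampling is involved. The proof needs only three of the five original assumptions, and it gives an exponential bound that is uniform in the parameters.
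\end{abstract}

\section{Introduction}

Let $\Omega$ be a metric space, e.g., a subset of $\mathbb{R}^d$, and for $\theta\in\Omega$ let $f(y\mid\theta)$ be a probability density with respect to a $\sigma$-finite measure $\mu$. At stage $n$ there are $n$ fixed parameters $\theta_1^n,\dots,\theta_n^n$, with empirical distribution $G^n$, and independent observations $Y_i^n\sim f(y\mid\theta_i^n)$. Nothing is assumed about the relation between different stages, and we usually write just $\theta_i$ and $Y_i$. For a function $\eta$ and a distribution $G$ on $\Omega$, put $\eta_G=\int\eta\,dG$. The quantity to be estimated is $\eta_{G^n}=\frac1n\sum_i\eta(\theta_i)$.

\medskip
\noindent{\bf The GMLE.}
Let $\cG$ be the set of all probability distributions on $\Omega$. For $G\in\cG$ write
\[
f_G(y)=\int f(y\mid\theta)\,dG(\theta),\qquad
E_G\,\varphi(Y)=\int\varphi f_G\,d\mu,\qquad
L(G)=\prod_{i=1}^n f_G(Y_i).
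\]
A GMLE is any maximizer $\hat G^n$ of $L$ over $\cG$.

The estimator goes back to Kiefer and Wolfowitz (1956), who proved its consistency for iid parameters. Pfanzagl (1988) used the convexity of $\cG$ to remove their integrability condition; see Chen (2017, Section 2.3) for an exposition. For fixed parameters and normal observations there are rates of convergence of $f_{\hat G^n}$, see Zhang (2009), Jiang and Zhang (2009), Saha and Guntuboyina (2020), and Han, Mart\'inez Le\'on and Qian (2026). These rest on entropy bounds for normal mixtures.

For fixed parameters and a general family, Greenshtein and Ritov (2022, Theorem 4), hereafter GR, showed that $\eta_{\hat G^n}-\eta_{G^n}\to0$ a.s.\ for every bounded continuous $\eta$. Theirs is the only proof in this generality that we know of. It passes to convergent subsequences, and identifies the limits through the information inequality and a uniform strong law for the log-likelihood. Most of the work is in that strong law. It requires a truncation, a finite net in the supremum norm, fourth moment bounds, and a comparison between sampling the parameters with and without replacement.

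The proof below never finds the limit of the log-likelihood, and so it needs none of these steps. Its ingredients are known. Taking suprema over the sets of a finite cover is the method of Wald (1949). Comparing $\hat G^n$ with a mixture of itself and another distribution is the idea of Pfanzagl (1988). For the resulting bounded ratio in the iid case, see also van de Geer (1993), Patilea (2001), and Chafa\"i and Loubes (2004, Section 3.4). Markov's inequality followed by the inequality of arithmetic and geometric means is how Zhang (2009) handles non-identically distributed normal observations.

What we add is a way of combining these ideas. We cover the possible values of the \emph{pair} $(G^n,\hat G^n)$, and on each set of the cover we use one bounded function $\varphi$, which does not depend on $n$. The parameters then enter only through the number $E_{G^n}\varphi(Y)$.

Section 2 gives two examples. Section 3 contains the theorem and its complete proof.

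\section{Examples}

The two sampling models of GR show what is gained by using fewer assumptions. In both, a stratum yields $K$ responses, of which $X\mid K\sim B(K,p)$ are positive. The examples are not used in the proof.

\begin{example}[Post-stratification]\label{ex:pois}
Let $K\sim Poisson(\lambda)$. Then $Y=(X,K-X)$ is a pair of independent Poisson variables with means $\theta=(\xi_1,\xi_2)=(\lambda p,\lambda(1-p))$. Take $\Omega=[0,\Lambda]^2$, $\Lambda>0$. The densities are continuous in $\theta$. The numbers $j!\,k!\,f_G(j,k)$ are the moments of the measure $e^{-\xi_1-\xi_2}dG$, so they determine $G$, by the Weierstrass approximation theorem. Hence Theorem \ref{thm:weak} below applies. The moment condition of GR fails here, because $\log f(y\mid 0)=-\infty$ for every $y\ne(0,0)$.
\end{example}

\begin{example}[Non-response]\label{ex:bin}
Let $K\sim B(\kappa,\pi)$ with $\kappa\ge1$ fixed, $Y=(X,K)$, and $\theta=(\pi,p)\in[0,1]^2$. Now $f_G$ does not determine $G$. It does determine $\eta_G$ for some functions, e.g., for $\eta(\theta)=\pi p=E_\theta X/\kappa$. The proof covers such functions too, see Remark \ref{rem:id}.
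\end{example}

\section{Weak convergence in the compound decision model}

\begin{theorem}\label{thm:weak}
Let A1, A3 and A4 below hold, and let $\eta$ be a continuous function on $\Omega$. For every $\epsilon>0$ there are $C<\infty$ and $\rho\in(0,1)$ such that, for all $n$ and all $\theta_1,\dots,\theta_n\in\Omega$,
\begin{equation}\label{eq:bound}
P\bigl(|\eta_{\hat G^n}-\eta_{G^n}|\ge\epsilon\bigr)\le C\rho^n .
\end{equation}
In particular, for every triangular array of parameters and every choice of GMLE,
\[
\int\eta\,d\hat G^n-\int\eta\,dG^n\to_{a.s.}0 .
\]
\end{theorem}

\noindent{\bf Assumptions} (numbered as in GR)
\begin{description}
\item[A1] $\Omega$ is compact.
\item[A3] For every $y$, the function $\theta\mapsto f(y\mid\theta)$ is continuous (and hence bounded).
\item[A4] If $f_G=f_H$ $\mu$-a.e., then $G=H$.
\end{description}

GR assume in addition a uniform fourth moment bound on $\sup_\theta|\log f(Y\mid\theta)|$ (their A2), and a supremum norm continuity condition on the truncated log-densities (their A5). Thus Theorem \ref{thm:weak} contains their theorem.

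We use two textbook facts. First, the probability distributions on a compact metric space form a compact metrizable space under weak convergence (Parthasarathy, 1967, Chapter II, Theorem 6.4). We fix such a metric on $\cG$. By A3, $G\mapsto f_G(y)$ is continuous for every $y$, and in particular a GMLE exists. Second, if probability densities converge pointwise to a probability density, then they converge in $L_1$ (Scheff\'e, 1947). Therefore
\begin{equation}\label{eq:cont}
G\mapsto E_G\,\varphi(Y)\ \text{ is continuous for every bounded measurable }\varphi .
\end{equation}

\begin{proof}
It is enough to find, for any $G\ne H$ in $\cG$, open sets $U\ni G$ and $V\ni H$ and a number $\rho\in(0,1)$ such that
\begin{equation}\label{eq:local}
P(\hat G^n\in V)\le\rho^n\qquad\text{whenever } G^n\in U .
\end{equation}
Indeed, the compact set $\{(G,H):|\eta_G-\eta_H|\ge\epsilon\}$ is then covered by finitely many rectangles $U\times V$. Summing \eqref{eq:local} over those with $G^n\in U$ gives \eqref{eq:bound}, and the Borel--Cantelli lemma gives the a.s.\ convergence.

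\smallskip
\emph{Choice of $U$ and $V$.} Fix $G\neq H$. For $F\in\cG$ let
\[
r_F(y)=\frac{2f_F(y)}{f_G(y)+f_F(y)},\qquad\text{with } r_F(y)=2 \text{ if } f_G(y)=0 .
\]
Then $0\le r_F\le2$, and $r_F(y)$ is continuous in $F$ for every $y$. The harmonic mean of two different nonnegative numbers is smaller than their arithmetic mean. So by A4, integrating over $\{f_G+f_H>0\}$,
\begin{equation}\label{eq:harm}
E_G\,r_H(Y)=\int\frac{2f_Gf_H}{f_G+f_H}\,d\mu<\int\frac{f_G+f_H}{2}\,d\mu=1 .
\end{equation}
Let $V$ be an open ball centered at $H$, and let $\varphi=\sup_{F\in V}r_F$. This function is measurable, since a countable dense subset of $V$ gives the same supremum. As the radius tends to zero, $\varphi\to r_H$ pointwise. By bounded convergence and \eqref{eq:harm}, we may fix $V$ and $\rho$ so that $E_G\,\varphi(Y)<\rho<1$. Put
\[
U=\{F\in\cG:\ E_F\,\varphi(Y)<\rho\}.
\]
This set contains $G$, and it is open by \eqref{eq:cont}.

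\smallskip
\emph{Proof of \eqref{eq:local}.} Almost surely $f_{G^n}(Y_i)\ge f(Y_i\mid\theta_i)/n>0$ for all $i$, and so $L(\hat G^n)\ge L(G^n)>0$. If also $\hat G^n\in V$, then, since $\hat G^n$ maximizes $L$,
\begin{equation}\label{eq:mid}
\prod_{i=1}^n\varphi(Y_i)\ \ge\ \prod_{i=1}^n r_{\hat G^n}(Y_i)\ =\ \frac{L(\hat G^n)}{L\bigl(\frac12G+\frac12\hat G^n\bigr)}\ \ge\ 1 .
\end{equation}
Hence, by Markov's inequality, independence, and the inequality of arithmetic and geometric means,
\[
P(\hat G^n\in V)\le\prod_{i=1}^nE\,\varphi(Y_i)
\le\Bigl(\frac1n\sum_{i=1}^nE\,\varphi(Y_i)\Bigr)^n
=\bigl(E_{G^n}\varphi(Y)\bigr)^n .
\]
When $G^n\in U$, the right side is at most $\rho^n$.
\end{proof}

\begin{remark}[Choice of the GMLE]
The events $\{\prod_i\varphi(Y_i)\ge1\}$ are measurable and do not involve $\hat G^n$. So the conclusion holds for all maximizers at once. No measurable selection is needed, if $P$ is read as outer probability. Since $C(\Omega)$ is separable, a single null set serves all continuous $\eta$.
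\end{remark}

\begin{remark}[Random parameters]
The constants in \eqref{eq:bound} do not depend on $\theta_1,\dots,\theta_n$. By conditioning, the theorem therefore holds for random parameters with any joint distribution, $G^n$ being the empirical distribution of their realized values. This includes a random permutation of a fixed list, which is the formulation used in the proof of GR.
\end{remark}

\begin{remark}[Approximate maximizers]
Suppose only that $L(\hat G^n)\ge e^{-c_n}\max L$, for constants $c_n\ge0$. Then the last bound in \eqref{eq:mid} becomes $e^{-c_n}$, and the right side of \eqref{eq:bound} becomes $Ce^{c_n}\rho^n$. The a.s.\ convergence persists whenever $c_n=o(n)$.
\end{remark}

\begin{remark}[Without identifiability]\label{rem:id}
Inequality \eqref{eq:harm}, and with it \eqref{eq:local}, holds for every pair with $\int|f_G-f_H|\,d\mu>0$. Thus, under A1 and A3 alone, the theorem holds for every continuous $\eta$ such that $f_G=f_H$ a.e.\ implies $\eta_G=\eta_H$, as in Example \ref{ex:bin}. Covering instead the compact set $\{(G,H):\int|f_G-f_H|\,d\mu\ge\epsilon\}$ gives $\int|f_{\hat G^n}-f_{G^n}|\,d\mu\to_{a.s.}0$. For related results with iid parameters and discrete observations, see Greenshtein and Ritov (2026).
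\end{remark}

\section*{References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Chafa\"i, D. and Loubes, J.-M. (2004). On nonparametric maximum likelihood for a class of stochastic inverse problems. arXiv:math/0411516.
\item Chen, J. (2017). Consistency of the MLE under mixture models. {\it Statist. Sci.} {\bf 32}, 47--63.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} {\bf 16}, 5934--5954. Numbering follows arXiv:2107.09296.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
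\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item Parthasarathy, K. R. (1967). {\it Probability Measures on Metric Spaces.} Academic Press, New York.
\item Patilea, V. (2001). Convex models, MLE and misspecification. {\it Ann. Statist.} {\bf 29}, 94--123.
\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. {\it J. Statist. Plann. Inference} {\bf 19}, 137--158.
\item Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. {\it Ann. Statist.} {\bf 48}, 738--762.
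\item Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. {\it Ann. Math. Statist.} {\bf 18}, 434--438.
\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\it Ann. Statist.} {\bf 21}, 14--44.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Ann. Math. Statist.} {\bf 20}, 595--601.
\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\it Statist. Sinica} {\bf 19}, 1297--1318.
\end{list}

\end{document}
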